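# A Conformal Mapping Perspective on Averaging in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant step-size, the simultaneous gradient method diverges on bilinear games, and so does the uniform average of its iterates. The usual remedy is to change the update. We ask what can be obtained by changing only the averaging weights. On monotone and strongly monotone affine variational inequalities, a convex combination of the iterates, with weights fixed in advance, can be asymptotically as fast as the best linear combination of gradients. We prove that this happens *if and only if the step-size is at least an explicit threshold*. For monotone $L$-Lipschitz operators the threshold is $3\sqrt3/(2L)$, at which the iterates can diverge even on a convex quadratic. We also give explicit weights that work for every step-size and tolerate gradient noise, and we show that no post-processing achieves such rates on general nonlinear games.

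## 1 Introduction

Gidel et al. (2019) brought two techniques from variational inequalities to adversarial training: *averaging* and *extrapolation*. On the game $\min_\theta\max_\phi\theta\phi$, they show that simultaneous gradient steps diverge geometrically, and that their uniform average diverges too (their Proposition 1). They conclude that averaging does not help when the iterates are unbounded.

Their framework, however, allows arbitrary nonnegative weights. This suggests a question: **how good is the best weighted average of the gradient iterates, and which step-size makes it best?** One would expect to need a small step-size, and to lose something by forbidding negative weights, which acceleration normally uses. For affine operators, both expectations turn out to be wrong.

**Contributions.** Our main result (Theorem 1) determines, for every condition number, the step-sizes at which nonnegative weights are asymptotically as good as arbitrary ones. They form a half-line $[\eta^*,\infty)$, with $\eta^*$ in closed form. Optimality refers to the exact linear rate in the strongly monotone case, and to the exact leading constant in the monotone case.

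For any constant step-size, we give explicit weights under which simultaneous SGD has residual $O(1/T+\sigma/\sqrt T)$, although its iterates may grow exponentially (Theorem 2). The first term decays geometrically when a lower bound on the nonzero singular values is known.

Finally, we show that the weights must depend on the horizon, and that the results cannot extend to all smooth convex-concave games.

**Outline.** §2 casts averaging as a problem about polynomials. §3 treats the batch setting, §4 stochastic gradients, and §5 nonlinear operators. §6 discusses related work. All proofs are in the appendix.

## 2 Averaging as a polynomial approximation problem

### 2.1 Affine variational inequalities

For $0\le\mu<L$, let $\mathcal A(\mu,L)$ be the set of real square matrices, of any size, such that $\|A\|\le L$ and $v^\top Av\ge\mu\|v\|^2$ for all $v$. We consider the unconstrained problem with operator $F(\omega)=A(\omega-\omega^*)$. This covers bilinear and convex-concave quadratic games that have an equilibrium. The matrix $A$ need not be normal.

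The gradient method and its weighted average are
$$\omega_{t+1}=\omega_t-\eta F(\omega_t),\qquad \bar\omega_T=\sum_{t=0}^Tp_t\omega_t,\qquad p_t\ge0,\quad\sum_{t=0}^Tp_t=1. \tag{1}$$
With $P(z)=\sum_tp_tz^t$, we have $\bar\omega_T-\omega^*=P(I-\eta A)(\omega_0-\omega^*)$. We measure the distance to the solution when $\mu>0$, and the residual $\|F(\bar\omega_T)\|$ when $\mu=0$. The best guarantee available to averaging is therefore
$$V_T(\eta):=\inf_{p}\ \sup_{A\in\mathcal A(\mu,L)}\begin{cases}\|P(I-\eta A)\|&\text{if }\mu>0,\\ \|A\,P(I-\eta A)\|/L&\text{if }\mu=0.\end{cases}$$

Dropping the constraint $p_t\ge0$ makes $\eta$ irrelevant. One then obtains every method that combines $T$ evaluations of $F$ with preassigned scalar coefficients, including extrapolation, extrapolation from the past, momentum and anchoring.

### 2.2 Online averaging

Gidel et al. implement averaging by the recursion $\bar\omega_t=(1-\tilde\rho_t)\bar\omega_{t-1}+\tilde\rho_t\omega_t$. No scheme of this form can succeed.

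**Proposition 1.** *Fix $\eta>0$, a sequence $\tilde\rho_t\in[0,1]$, and $\bar\omega_0=\omega_0\ne0$. The online average converges to the equilibrium of $\min_\theta\max_\phi\gamma\theta\phi$ for at most countably many $\gamma>0$.*

We therefore let the weights depend on $T$, $\eta$, $\mu$ and $L$. They never depend on the observed gradients.

## 3 Optimal averaging (batch setting)

Define
$$\alpha=\arccos\frac\mu L,\qquad \nu=2-\frac\alpha\pi,\qquad \chi=\frac{\alpha}{2\nu},\qquad q=2\sin\chi,$$
and
$$\boxed{\ \eta^*=\Big(\mu+\sqrt{L^2-\mu^2}\;\frac{\tan\chi}{\nu}\Big)^{-1}\ }$$

Even with weights of arbitrary sign, one cannot beat $q^T$ when $\mu>0$, or $(\frac{3\sqrt3}2-o(1))/T$ when $\mu=0$. These two benchmarks are known (Beckermann et al., 2006; Shugart and Altschuler, 2025b), and §D.2 recovers them. Our theorem says exactly when convex weights reach them.

**Theorem 1 (Step-size threshold for optimal averaging).**

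1. *Let $\mu>0$. If $\eta\ge\eta^*$, then $\lim_T V_T(\eta)^{1/T}=q$. If $0<\eta<\eta^*$, then $\liminf_T V_T(\eta)^{1/T}>q$.*
2. *Let $\mu=0$, so that $\eta^*=\frac{3\sqrt3}{2L}$. If $\eta\ge\eta^*$, then $\lim_T T\,V_T(\eta)=\frac{3\sqrt3}2$. If $0<\eta<\eta^*$, then $\liminf_T T\,V_T(\eta)>\frac{3\sqrt3}2$.*

For small $\mu/L$ we have $q\approx1-\frac4{3\sqrt3}\frac\mu L$. The best factor for the last iterate of (1) is $\sqrt{1-\mu^2/L^2}$. Averaging alone thus reduces the dependence on the condition number from quadratic to linear, with the best constant.

The threshold always exceeds $1/L$, while the iterates can diverge as soon as $\eta>2\mu/L^2$. Hence, whenever $L\ge2\mu$, *averaging is optimal only at step-sizes for which the method is unstable*.

The threshold has a geometric meaning. The possible eigenvalues of $I-\eta A$ fill a circular cap, and optimal polynomials grow like $e^{Tg}$, where $g$ is the Green function of that cap. Nonnegative coefficients force $|P(z)|\le P(|z|)$, so optimality requires $g(z)\le g(|z|)$. Near infinity, this requires the conformal center of the cap to be nonpositive. That center is $1-\eta/\eta^*$. Most of the proof concerns the converse: this one condition at infinity gives the inequality everywhere (§B), and it allows us to construct the weights (§C and §D.1).

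## 4 Averaging with stochastic gradients

If constants are not a concern, the weights can be simple. Let $\pi_t(x)=e^{-x}x^t/t!$. Then
$$\sum_{t\ge0}\pi_t(x)(I-\eta A)^t=e^{-\eta xA}. \tag{2}$$
A Poisson average of the divergent iterates therefore lies exactly on the continuous-time flow, which is stable. We average this flow over time and truncate the series.

The same cancellation controls noise. Consider $\omega_{t+1}=\omega_t-\eta(F(\omega_t)+\xi_t)$, where $\mathbb E[\xi_t\mid\xi_0,\dots,\xi_{t-1}]=0$ and $\mathbb E\|\xi_t\|^2\le\sigma^2$.

**Theorem 2 (Poisson averaging).** *Let $A\in\mathcal A(0,L)$ have all its nonzero singular values at least $\delta\in[0,L]$, and let $\|\omega_0-\omega^*\|\le R$. For $\eta>0$ and $T\ge1$, set*
$$r=\sqrt{1+\eta^2L^2},\qquad\Lambda=\frac T{4r},\qquad k=\Big\lfloor\frac{\eta\delta\Lambda}{4e}\Big\rfloor .$$
*Let $Y=U_0+\dots+U_k$ be a sum of independent variables, with $U_0$ uniform on $[0,\Lambda/2]$ and the others uniform on $[0,\Lambda/(2k)]$. The deterministic weights $p_t\propto\mathbb E\,\pi_t(Y)$, $0\le t\le T$, give*
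$$\big(\mathbb E\|F(\bar\omega_T)\|^2\big)^{1/2}\le\frac{22\,rR}{\eta T}\,e^{-k}+11\,\sigma\sqrt{\frac rT}.$$

For $\eta=1/L$, the right-hand side is at most
$$\frac{32LR}{T}\,e^{-\lfloor\delta T/(62L)\rfloor}+\frac{14\sigma}{\sqrt T}.$$
The choice $\delta=0$ is always allowed. It gives $p_t\propto\Pr[\mathrm{Poisson}(T/(8r))>t]$, which is a uniform average whose final edge is smoothed over about $\sqrt T$ iterates. This smoothing is enough to turn geometric divergence into convergence.

## 5 Averaging beyond affine operators

Cancellation recovers the solution from distant iterates because an affine operator is determined by its values far away. For nonlinear operators this information is missing.

**Proposition 2.** *There is an absolute constant $\gamma>0$ with the following property. For all $L,R,\eta>0$ and $T\ge1$, there are two smooth convex-concave games on $\mathbb R^2$, with $L$-Lipschitz operators $F_\pm$ and equilibria within distance $R$ of a common $\omega_0$. Their gradient iterates and gradients coincide up to time $T$, and every $\omega\in\mathbb R^2$ satisfies*
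$$\max_\pm\|F_\pm(\omega)\|\ge\gamma LR\,\max\{\min(\eta L,1),\,T^{-1/2}\}.$$

The bound applies to any output computed from the trajectory, including adaptive and signed averages.

## 6 Related Work

Classical guarantees for the averaged gradient method on monotone problems use decreasing or horizon-dependent step-sizes (Bruck, 1977; Nemirovski et al., 2009). For linear problems with eigenvalues on the imaginary axis, Mou et al. (2020) obtain a residual of order $T^{-1/2}$ by uniform averaging. Li et al. (2022) accelerate on stochastic bilinear games using extrapolation and restarts. Shugart and Altschuler (2025a) make descent-ascent converge with step-sizes that are sometimes negative and differ between the players. Such asymmetric methods lie outside the class of §2.1 and can be faster on quadratic zero-sum games.

Combining iterates with *unrestricted* weights is the subject of semi-iterative methods. Their links with summability and Faber polynomials are classical (Eiermann et al., 1985). Azizian et al. (2020) apply the spectral viewpoint to games. The factor $q$ comes from the analysis of GMRES (Beckermann, 2005; Beckermann et al., 2006), and the lower bound $3\sqrt3/2$ is due to Shugart and Altschuler (2025b). These are the closest results to Theorem 1. To our knowledge, the effect of requiring nonnegative weights, and the resulting threshold, have not been studied.

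Identity (2) is Borel summation (Hardy, 1949). Convex combinations of Euler steps also underlie strong-stability-preserving integrators (Gottlieb et al., 2001) and Lookahead (Chavdarova et al., 2021). On a noiseless affine problem, Lookahead unrolls into a binomial average of gradient iterates. The mere existence of a convergent convex average is thus implicit in that work.

Bergweiler and Eremenko (2015) showed that the inequality $g(z)\le g(|z|)$, together with conjugation symmetry, characterizes limiting potentials of polynomials with positive coefficients. This guided our proof. Lemma 3 uses the saddle-point method for coefficients of large powers, in the spirit of De Angelis (2003).

## 7 Conclusion

On affine monotone problems, the gradient method followed by a convex average is asymptotically optimal exactly when $\eta\ge\eta^*$. Divergence of the iterates is no obstacle in exact arithmetic, nor under noise of bounded variance.

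We do not propose this as a training method. The iterates can be exponentially large, so the cancellation may require a number of bits proportional to $T$, and noise proportional to the iterates is not covered. The exact performance of averaging below the threshold remains open.

## A Definitions

Put $m=\mu/L$, $X=-A/L$ and
$$H=\{s\in\mathbb C:\ |s|\le1,\ \operatorname{Re}s\le-m\}.$$
The numerical range of $X$ lies in $H$. Conversely, for $s\in H$, multiplication by $-Ls$ on $\mathbb C=\mathbb R^2$ belongs to $\mathcal A(\mu,L)$. Thus $\sup_A\|Q(X)\|\ge\|Q\|_H:=\max_H|Q|$ for every real polynomial $Q$.

Call an entire function **$b$-positive** if its coefficients in powers of $s+b$ are nonnegative. A $b$-positive polynomial is $b'$-positive for all $b'<b$. For $b=1/(\eta L)$ we have $I-\eta A=(X+bI)/b$. The averages (1) therefore correspond exactly to the $b$-positive polynomials $Q$ of degree at most $T$ with $Q(0)=1$, through $P(I-\eta A)=Q(X)$.

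Let $\Psi$ map $\{|w|>1\}$ conformally onto $\mathbb C\setminus H$, with $\Psi(w)/w$ tending to a positive limit at infinity. It extends continuously to $|w|=1$. Set $g=\log|\Psi^{-1}|$ outside $H$, and $g=0$ on $H$. We use four classical facts.

**(F1) Bernstein–Walsh inequality.** If $\deg Q\le N$, then $|Q|\le\|Q\|_He^{Ng}$ on $\mathbb C$.

**(F2) Faber polynomials** (Suetin, 1998). The expansion
$$\frac{w\Psi'(w)}{\Psi(w)-s}=\sum_{n\ge0}\Phi_n(s)w^{-n},\qquad|w|>e^{g(s)},$$
defines polynomials $\Phi_n$ of degree $n$, and $\Phi_n(\Psi(w))-w^n$ vanishes at infinity. Every entire $G$ equals $\sum_na_n\Phi_n$ locally uniformly, where $a_n$ is the coefficient of $w^n$ in the Laurent series of $G\circ\Psi$.

**(F3)** (Beckermann, 2005). Since $H$ is convex and compact, $\|\Phi_n(X)\|\le2$ for every complex matrix $X$ with numerical range in $H$. In particular $\|\Phi_n\|_H\le2$. The maximum principle then gives $|\Phi_n(\Psi(w))-w^n|\le3$ for $|w|\ge1$.

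**(F4) Bernstein's inequality** (Boas, 1954). If $f$ is entire and $|f(z)|\le Ke^{\tau|\operatorname{Re}z|}$, then $|f'(0)|\le K\tau$.

## B Geometry of the spectral set

**Lemma 1.** *Let $c=\dfrac{\sin\alpha}{\nu\cos\chi}$ and $b_*=m+cq/2=1/(\eta^*L)$.*

- *(a) $\Psi(w)=cw-b_*+O(1/w)$, $\Psi(1)=-m$, $\Psi(-1)=-1$ and $\Psi(1/q)=0$.*
- *(b) $c\,(w^2-qw+1)\,\Psi'(w)=(\Psi(w)+m)^2+\sin^2\alpha$.*
- *(c) For $\rho\ge1$, we have $\Psi'(\rho)\ge c$ and $\Psi(-\rho)+m=-(\Psi(\rho+q)+m)$.*
- *(d) $\Psi$ extends analytically near $1$, and $x\mapsto\Psi(e^x)+m$ is odd near $0$.*
- *(e) If $\mu=0$, then $c=\frac4{3\sqrt3}$, $\Psi'(1)=1/c$ and $\operatorname{Re}\Psi(w)\le(|w|-1)/c$.*

*Proof.* On the strip $|\operatorname{Re}\zeta-\chi/2|<\pi/4$, put
$$w=\sin\chi+\cos\chi\cot\zeta=\frac{\cos(\zeta-\chi)}{\sin\zeta},\qquad s=-m+\sin\alpha\cot(\nu\zeta).$$
We have $|\cos(\zeta-\chi)|^2-|\sin\zeta|^2=\cos\chi\cos(2\operatorname{Re}\zeta-\chi)$. So $w$ maps the strip conformally onto $\{|w|>1\}\cup\{\infty\}$.

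The variable $\nu\zeta$ ranges over the strip $-\frac{\pi-\alpha}2<\operatorname{Re}(\nu\zeta)<\frac\pi2$. The cotangent is injective there, and sends the two boundary lines to the circular arcs joining $\pm i$ through $-\tan\frac\alpha2$ and through $0$. Hence $s$ maps the strip onto the exterior of $H$, and $s=\Psi(w)$.

Expanding at $\zeta=0$, and evaluating at $\zeta=\chi/2\pm\pi/4$ and $\zeta=2\chi$, gives (a). Differentiation gives
$$\Psi'(w)=c\Big(\frac{\nu\sin\zeta}{\sin\nu\zeta}\Big)^2. \tag{3}$$
This yields (b), because $w^2-qw+1=\cos^2\chi/\sin^2\zeta$ and $(s+m)^2+\sin^2\alpha=\sin^2\alpha/\sin^2\nu\zeta$.

For real $\zeta$ with $|\nu\zeta|\le\pi/2$ we have $|\sin\nu\zeta|\le\nu|\sin\zeta|$, so $\Psi'\ge c$. The substitution $\zeta\mapsto-\zeta$ sends $(w,s+m)$ to $(q-w,-s-m)$. This proves (c). The substitution $\zeta\mapsto\pi/\nu-\zeta$ sends $(w,s+m)$ to $(1/w,-s-m)$, which proves (d).

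If $\mu=0$, then $\nu=3/2$ and $\zeta=x+iy$ with $|x|\le\pi/3$. The ratio $\sin x/\sin\frac{3x}2$ increases on $(0,\pi/3]$, so $\sin^2x\le\frac34\sin^2\frac{3x}2$. Also $\sinh^2y\le\frac49\sinh^2\frac{3y}2$. By (3), $|\Psi'|\le\frac{27}{16}c=1/c$, with equality at $w=1$. Integrating along a radius from the unit circle, where $\operatorname{Re}\Psi\le0$, gives (e). ∎

The next lemma says that, on every level curve of $g$, the rightmost real point is a closest point to the conformal center $-b_*$.

**Lemma 2.** *Let $u_*=\Psi+b_*$. For $|w|=\rho\ge1$, we have $0<u_*(\rho)\le c\rho$ and $|u_*(w)|\ge u_*(\rho)$.*

*Proof.* By Lemma 1(a,c), $u_*(1)=cq/2>0$, and $u_*(\rho)-c\rho$ increases to $0$. This gives the first claim. Lemma 1(c) also gives
$$-u_*(-\rho)=\Psi(\rho+q)+m-cq/2\ge u_*(\rho),$$
so the second claim holds for real $w$. At $\rho=1$ this reads $1-b_*\ge b_*-m$. Thus the disc $|s+b_*|\le b_*-m$ lies in $H$, and the claim holds for $|w|=1$.

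The ratio $|u_*(w)|/u_*(|w|)$ tends to $1$ at infinity. If the claim fails, the ratio attains a minimum smaller than $1$ at some $w=\rho e^{i\theta}$ with $\rho>1$ and, by symmetry, $0<\theta<\pi$. Write $u_*(w)=ye^{i\varphi}$. Then $0<y<u_*(\rho)$, and $0<\varphi<\pi$ because $\Psi$ preserves the upper half-plane. The radial and angular derivatives of the ratio vanish, so
$$\frac{wu_*'(w)}{u_*(w)}=\frac{\rho u_*'(\rho)}{u_*(\rho)}=:\kappa\ge1 .$$

Define $\beta>0$ by $\beta^2=c^2q^2/4+\sin^2\alpha=c^2(\sin^2\chi+\nu^2\cos^2\chi)$, so that $\beta>c$. Dividing Lemma 1(b) by $u_*$ gives, for both $z=w$ and $z=\rho$,
$$u_*(z)+\frac{\beta^2}{u_*(z)}=\kappa c\Big(z+\frac1z\Big)-(\kappa-1)cq. \tag{4}$$
Set $S_\pm=y\pm\beta^2/y$ and $W_\pm=\kappa c(\rho\pm1/\rho)$. At $z=w$, equation (4) says
$$S_-\sin\varphi=W_-\sin\theta,\qquad S_+\cos\varphi=W_+\cos\theta-(\kappa-1)cq. \tag{5}$$
The first equation forces $y>\beta$. The function $x+\beta^2/x$ increases for $x>\beta$, and $y<u_*(\rho)$. So (4) at $z=\rho$ gives $S_+<W_+-(\kappa-1)cq$. Subtracting and adding the second equation of (5), we obtain
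$$S_+(1-\cos\varphi)<W_+(1-\cos\theta),\qquad S_+(1+\cos\varphi)<W_+(1+\cos\theta).$$
Multiplying gives $S_+\sin\varphi<W_+\sin\theta$, and hence $S_+/S_-<W_+/W_-$. Since $(x+1/x)/(x-1/x)$ decreases for $x>1$, this means $y/\beta>\rho$. But $y<u_*(\rho)\le c\rho<\beta\rho$, a contradiction. ∎

## C Polynomials with nonnegative coefficients

Throughout this section, fix $b\in(m,b_*)$ and put
$$u=\Psi+b,\qquad r_0=u(1)=b-m,\qquad\tau_0=u(1)/u'(1).$$
Write $E_j$ for the coefficient of $(s+b)^j$ in an entire function $E$, and $f_{n,j}$ for that of $\Phi_n$. These coefficients of $\Phi_n$ are real, by symmetry of $H$.

For $|w|=\rho\ge1$, let $d=\Psi(w)-\Psi(\rho)$ and $t=u(\rho)/u_*(\rho)\in(0,1)$. Lemma 2 gives
$$|u(w)|^2-u(\rho)^2=(1-t)|d|^2+t\big(|u_*(w)|^2-u_*(\rho)^2\big)\ge\frac{b_*-b}{c\rho}\,|d|^2. \tag{6}$$

This has two consequences. First, since $u$ increases on $[1,\infty)$, the disc $|s+b|\le u(\rho)$ lies in $\{g\le\log\rho\}$. By Cauchy's estimates and (F1), every entire $E$ and every polynomial $Q$ of degree at most $N$ satisfy
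$$|E_j|\le\|E\|_H\,r_0^{-j},\qquad|Q_j|\le\|Q\|_H\,\rho^Nu(\rho)^{-j}\quad(\rho\ge1). \tag{7}$$

Second, fix $\rho_1>1$. By univalence, the difference quotient of $\Psi$ is continuous and nonzero on the compact set $\{\rho_1\le|w|,|w'|\le\infty\}$. So $|d|$ is at least a constant times $|w-\rho|$ when $\rho\ge\rho_1$. Since $u(\rho)\le c\rho$, (6) gives $\gamma>0$ such that
$$\log\frac{|u(\rho e^{i\theta})|}{u(\rho)}\ge\frac{\gamma\theta^2}\rho\qquad(\rho\ge\rho_1,\ |\theta|\le\pi). \tag{8}$$

Finally, expanding (F2) in powers of $s+b$ gives
$$\sum_{n\ge j}f_{n,j}w^{-n}=wu'(w)\,u(w)^{-j-1},\qquad|w|>1. \tag{9}$$

We first show that the high-order coefficients of $\Phi_n$ are positive and nearly as large as (7) allows.

**Lemma 3.** *For every $\tau>\tau_0$ there are $\rho_1>1$ and $n_0$ such that, for $n\ge n_0$ and $\tau n\le j\le n$,*
$$f_{n,j}\ge\frac1n\inf_{\rho\ge\rho_1}\rho^nu(\rho)^{-j}.$$

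*Proof.* The function $h(v)=c/(v\,u(1/v))=1+h_1v+\cdots$ is analytic and zero-free in the unit disc, with $h_1=(b_*-b)/c>0$. For $x=1/\rho$,
$$1+\frac{xh'(x)}{h(x)}=\frac{\rho u'(\rho)}{u(\rho)},$$
which tends to $1/\tau_0$ as $\rho\downarrow1$. Choose $\rho_1>1$ at which this quantity exceeds $1/\tau$, and put $x_1=1/\rho_1$.

Let $k=n-j$. The right side of (9) equals $-\frac wj\frac d{dw}u^{-j}$. Hence $f_{n,j}=\frac nj\,c^{-j}[v^k]h^j$, where $[v^k]$ extracts a coefficient. It suffices to prove
$$[v^k]h^j\ge\frac1n\inf_{0<x\le x_1}x^{-k}h(x)^j. \tag{10}$$
Suppose (10) fails along a sequence with $n\to\infty$, and therefore $j\to\infty$. Passing to a subsequence, $k$ is constant or tends to infinity.

If $k$ is constant, the left side is asymptotic to $(jh_1)^k/k!$. Taking $x=1/j$ shows that the right side is $O(j^k/n)$, a contradiction.

If $k\to\infty$, then $0<k/j\le1/\tau-1$, so there is $x\in(0,x_1)$ with $xh'(x)/h(x)=k/j$. Since $h'/h$ is bounded on $[0,x_1]$, we have $M:=jx\to\infty$. Also $M\le n$. Cauchy's formula on $|v|=x$ reads
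$$[v^k]h^j=\frac{h(x)^j}{x^k}\cdot\frac1{2\pi}\int_{-\pi}^\pi e^{-M\psi_x(\theta)}\,d\theta,\qquad\psi_x(\theta)=\frac{\log h(x)-\log h(xe^{i\theta})}x+i\theta\,\frac{h'(x)}{h(x)}.$$
Here $\psi_x(0)=\psi_x'(0)=0$, and $\psi_x''(0)$ is real. The second and third derivatives of $\psi_x$ are bounded uniformly in $x\le x_1$. By (8), $\operatorname{Re}\psi_x(\theta)\ge\gamma\theta^2$. Along a further subsequence, $\psi_x''(0)\to a\ge2\gamma$.

Rescale $\theta$ by $\sqrt M$. By dominated convergence, the integral, which is real, is asymptotic to $\sqrt{2\pi/(aM)}$. This eventually exceeds $2\pi/n$, again a contradiction. ∎

Lemma 3 says nothing about the low-order coefficients. Summing over $n$ makes them positive as well.

**Lemma 4.** *Fix $\rho>1$ sufficiently close to $1$. For all large $T$, the polynomial $D_T=\sum_{n=0}^T\rho^{-n}\Phi_n$ is $b$-positive, and*
$$(D_T)_j\ge\rho^{-T}r_0^{-j}\qquad\text{for }j\le\tau_0T.$$

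*Proof.* With $x=\log\rho$, Lemma 1(d) gives $u(\rho)/r_0=1+x/\tau_0+O(x^3)$. Hence
$$\tau_0\log\frac{u(\rho)}{r_0}=x-\frac{x^2}{2\tau_0}+O(x^3)<x$$
for small $x>0$. Choose $\tau>\tau_0$ such that $(u(\rho)/r_0)^\tau<\rho$.

By (F3) and (7), $|f_{n,j}|\le2r_0^{-j}$. For $j\le\tau T$, evaluate (9) at $w=\rho$ and remove the terms with $n>T$:
$$r_0^{\,j}(D_T)_j\ge\frac{\rho u'(\rho)}{u(\rho)}\Big(\frac{u(\rho)}{r_0}\Big)^{-\tau T}-\frac{2\rho^{-T}}{\rho-1}\ge\rho^{-T}$$
for large $T$. For $j>\tau T$ and large $T$, every term of $(D_T)_j=\sum_{n=j}^T\rho^{-n}f_{n,j}$ is nonnegative by Lemma 3. ∎

## D Proof of Theorems

### D.1 Proof of Theorem 1: upper bounds

Since $b$-positivity passes to smaller $b$, it suffices to treat $\eta=\eta^*$. Fix $\varepsilon\in(0,1)$ and set
$$\ell(s)=-m+(1-\varepsilon)(s+m),\qquad b=m+(1-\varepsilon)(b_*-m)\in(m,b_*).$$
By convexity, $\ell(H)\subset H$, so $\ell(X)$ has numerical range in $H$. Moreover $\ell(s)+b=(1-\varepsilon)(s+b_*)$. Thus $Q\circ\ell$ is $b_*$-positive whenever $Q$ is $b$-positive. We apply §C with this $b$.

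**Case $\mu>0$.** Let $w_\varepsilon=\Psi^{-1}(\ell(0))>1$, and take $\rho<w_\varepsilon$ as in Lemma 4. By (F3),
$$\|D_T(\ell(X))\|\le\frac{2\rho}{\rho-1},\qquad D_T(\ell(0))\ge\Big(\frac{w_\varepsilon}\rho\Big)^T-\frac{3\rho}{\rho-1}.$$
The polynomial $(D_T\circ\ell)/D_T(\ell(0))$ is admissible for large $T$. Hence $\limsup V_T^{1/T}\le\rho/w_\varepsilon$. Let $\rho\downarrow1$ and then $\varepsilon\downarrow0$. Since $w_\varepsilon\to1/q$, we get $\limsup V_T^{1/T}\le q$.

**Case $\mu=0$.** Write $\|E\|_*$ for the supremum of $\|E(X)\|$ over complex matrices with numerical range in $H$. Then $\|E\|_H\le\|E\|_*$ and $\|\Phi_n\|_*\le2$. Fix $0<\lambda<c$ and let
$$G(s)=\frac1{\lambda T}\int_0^{\lambda T}e^{ts}\,dt.$$
This function is $b$-positive, with $G(0)=1$. Since $\|e^{tX}\|\le1$ for $t\ge0$, we have $\|G\|_*\le1$ and $\|sG\|_*\le2/(\lambda T)$.

We approximate $G$ by a $b$-positive polynomial in three steps. Choose $\lambda/c<\kappa_0<\kappa_1<1$, put $N_i=\lfloor\kappa_iT\rfloor$, and take $T$ large.

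*Step 1: truncation.* Choose $\rho_0>1$ with $\lambda(\rho_0-1)/c<\kappa_0\log\rho_0$. By Lemma 1(e), the Faber coefficients of $G$ satisfy $|a_n|\le e^{\lambda T(\rho_0-1)/c}\rho_0^{-n}$. Hence, for $Q^{(0)}=\sum_{n\le N_0}a_n\Phi_n$, the error $\|G-Q^{(0)}\|_*$ is exponentially small in $T$. In particular $\|Q^{(0)}\|_H\le2$.

*Step 2: high-order coefficients.* Apply Lemma 3 with $\tau=\tau_0/\kappa_1$ and $n=N_1$. Together with (7), it gives
$$f_{N_1,j}\ge\frac{\rho_1^{N_1-N_0}}{2N_1}\,|Q^{(0)}_j|\qquad(\tau_0T<j\le N_1).$$
Therefore
$$Q^{(1)}=Q^{(0)}+2N_1\rho_1^{N_0-N_1}\Phi_{N_1}$$
has nonnegative coefficients for all $j>\tau_0T$. The added term is exponentially small, so $\|G-Q^{(1)}\|_*\le e^{-\gamma_1T}$ for some $\gamma_1>0$ independent of $T$.

*Step 3: low-order coefficients.* Since $G$ is $b$-positive, (7) gives $Q^{(1)}_j\ge-e^{-\gamma_1T}r_0^{-j}$ for every $j$. Take $\rho$ as in Lemma 4 with $\log\rho<\gamma_1/2$. Then
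$$Q^{(2)}=Q^{(1)}+e^{-\gamma_1T}\rho^TD_T$$
is $b$-positive, has degree at most $T$, and satisfies $\|G-Q^{(2)}\|_*=O(e^{-\gamma_1T/2})$.

In particular $Q^{(2)}(0)\to1$. Here $\ell(s)=(1-\varepsilon)s$, so the admissible polynomial $(Q^{(2)}\circ\ell)/Q^{(2)}(0)$ gives
$$\limsup_T\,T\,V_T\le\frac2{(1-\varepsilon)\lambda}.$$
Letting $\lambda\uparrow c$ and $\varepsilon\downarrow0$ gives the bound $2/c=3\sqrt3/2$. ∎

### D.2 Proof of Theorem 1: lower bounds

Let $Q$ be a real polynomial of degree at most $T$ with $Q(0)=1$. Put $(S,N)=(Q,T)$ if $\mu>0$, and $(S,N)=(sQ,T+1)$ if $\mu=0$. By §A, it suffices to bound $\|S\|_H$ from below. By (F1),
$$|S|\le\|S\|_H\,e^{N\tilde g}\quad\text{on }\mathbb C \tag{11}$$
holds with $\tilde g=g$.

Now suppose $\eta<\eta^*$, so that $b=1/(\eta L)>b_*$, and suppose $Q$ is $b$-positive. We show that (11) then holds with a smaller function. By Lemma 1(a), $e^{g(s)}=|s+b_*|/c+O(1/|s|)$. Thus $g(-b+x)<g(-b-x)$ for large $x>0$. By continuity, there are $\varepsilon>0$ and a closed disc $B$, disjoint from $H$, such that
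$$s^+:=|s+b|-b\ge1\quad\text{and}\quad g(s^+)\le g(s)-2\varepsilon\qquad(s\in B).$$
Positivity gives $|Q(s)|\le Q(s^+)$. So $|S(s)|\le C\,S(s^+)$ on $B$, where $C$ depends only on $B$. For large $T$, (F1) then gives $|S|\le\|S\|_He^{N(g-\varepsilon)}$ on $B$.

Let $\varpi$ be the continuous function on the Riemann sphere that equals $1$ on $B$, equals $0$ on $H$, and is harmonic elsewhere. It is positive outside $H$. The function $\log|S|-N(g-\varepsilon\varpi)$ is subharmonic outside $H\cup B$ and bounded above near infinity. By the maximum principle, (11) holds with $\tilde g=g-\varepsilon\varpi$. This function does not depend on $T$ or $Q$.

**Case $\mu>0$.** At $s=0$, (11) gives $\|Q\|_H\ge e^{-T\tilde g(0)}$. Since $e^{-g(0)}=q$, the rate is at least $q$ for arbitrary weights. For nonnegative weights and $\eta<\eta^*$, it is at least $qe^{\varepsilon\varpi(0)}>q$.

**Case $\mu=0$.** By reflection across the flat side of $H$,
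$$\tilde g(s)=\tilde c\,\max(\operatorname{Re}s,0)+O(|s|^2)\qquad(s\to0).$$
For $\tilde g=g$, Lemma 1(e) gives $\tilde c=c$. For $\tilde g=g-\varepsilon\varpi$, Hopf's boundary lemma gives $\tilde c<c$. Decreasing $\varepsilon$ if necessary, we may assume $\tilde c>0$.

Suppose polynomials $Q_T$ satisfy $T\|sQ_T\|_H\to K<\infty$ along a subsequence. By (11) and Montel's theorem, a further subsequence of $zQ_T(z/T)$ converges locally uniformly to an entire function $f$ with
$$f(0)=0,\qquad f'(0)=1,\qquad|f(z)|\le Ke^{\tilde c\max(\operatorname{Re}z,0)}.$$
Applying (F4) to $e^{-\tilde cz/2}f(z)$ gives $K\ge2/\tilde c$. This bound equals $3\sqrt3/2$ for arbitrary weights. It is strictly larger for nonnegative weights when $\eta<\eta^*$. ∎

### D.3 Proof of Theorem 2

Let $Z=I-\eta A$ and $\tilde p_t=\mathbb E\,\pi_t(Y)$. Monotonicity gives $\|Z\|\le r$, and $\|e^{-xA}\|\le1$ for $x\ge0$.

*Truncation.* Since $Y\le\Lambda$,
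$$\epsilon:=\sum_{t>T}\tilde p_tr^t\le4^{-T-1}\sum_{t\ge0}\tilde p_t(4r)^t\le4^{-T-1}e^{4r\Lambda}=\tfrac14(e/4)^T.$$
Using $k\le T/(16e)$ and $Te^{-xT}\le1/(ex)$, we get $T\epsilon\le\frac14$ and $Te^k\epsilon\le0.26$. In particular $\Sigma:=\sum_{t\le T}\tilde p_t\ge\frac34$. Unrolling the iteration gives
$$\Sigma\,F(\bar\omega_T)=A\sum_{t\le T}\tilde p_tZ^t(\omega_0-\omega^*)-\sum_{j<T}M_j\xi_j,\qquad M_j=\eta A\sum_{t=j+1}^T\tilde p_tZ^{t-j-1}. \tag{12}$$

*Deterministic term.* By (2) and independence, $\sum_{t\ge0}\tilde p_tZ^t=\prod_{i=0}^k\mathbb E\,e^{-\eta U_iA}$. If $U$ is uniform on $[0,l]$, then
$$\|\eta A\,\mathbb E\,e^{-\eta UA}\|=\|I-e^{-\eta lA}\|/l\le2/l.$$
Monotonicity implies $\ker A=\ker A^\top$. The range of $A$ is therefore the invariant subspace $(\ker A)^\perp$, on which $\|Av\|\ge\delta\|v\|$. On this subspace, each factor with $i\ge1$ has norm at most $4k/(\eta\delta\Lambda)\le1/e$. The first term of (12) thus has norm at most
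$$\frac{4e^{-k}R}{\eta\Lambda}+L\epsilon R\le16.26\,\frac{rR}{\eta T}\,e^{-k}.$$

*Noise term.* Let $M_j^\infty$ be $M_j$ with its sum extended to infinity. Since $\eta L\le r$, we have $\|M_j-M_j^\infty\|\le\epsilon$. The beta integral gives $\pi_{j+1+n}(y)=\int_0^y\pi_j(x)\pi_n(y-x)\,dx$. Combining this with (2),
$$M_j^\infty=\int_0^\Lambda\pi_j(x)K(x)\,dx,\qquad K(x)=\mathbb E\big[\mathbf 1_{Y>x}\,\eta A\,e^{-\eta(Y-x)A}\big].$$
Integrating over $U_0$ first produces $2/\Lambda$ times a difference of two contractions. So $\|K(x)\|\le4/\Lambda$. Since $\int_0^\infty\pi_j=1$ and $\sum_j\pi_j=1$, the Cauchy–Schwarz inequality gives
$$\sum_j\|M_j^\infty\|^2\le\int_0^\Lambda\|K(x)\|^2dx\le\frac{64r}T.$$
The matrices $M_j$ are deterministic and the $\xi_j$ are martingale differences. Hence the second term of (12) has $L^2$ norm at most
$$\sigma\big(8\sqrt{r/T}+\epsilon\sqrt T\big)\le8.25\,\sigma\sqrt{r/T}.$$
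Adding the two bounds and dividing by $\Sigma\ge\frac34$ proves the theorem. ∎

### D.4 Proof of Proposition 1

Identify $\omega$ with $\theta+i\phi$. Then $\omega_t=z^t\omega_0$ with $z=1+i\eta\gamma$. Also $\bar\omega_t=P_t(z)\omega_0$, where $P_0=1$ and $P_t=(1-\tilde\rho_t)P_{t-1}+\tilde\rho_tz^t$.

Suppose the average converges to $0$ for $\gamma_0$, and let $z_0=1+i\eta\gamma_0$. The recursion gives $\tilde\rho_t|z_0|^t\to0$. Hence $\sum_t\tilde\rho_t(1+|z|^t)$ converges locally uniformly on the disc $|z|<|z_0|$. On this disc the $P_t$ are locally bounded and have summable increments, so they converge to an analytic function.

The limit equals $1$ at $z=1$, so it has at most countably many zeros. Thus at most countably many $\gamma<\gamma_0$ give convergence. This holds for every successful $\gamma_0$, so the set of successful values is countable. ∎

### D.5 Proof of Proposition 2

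By rescaling, take $R=3$ and $\omega_0=(2,0)$. Fix a smooth function $\psi$ supported in the open unit disc, with $\|\nabla^2\psi\|\le1$, and with $\psi(\theta,\phi)=\gamma_0\theta$ on the disc of radius $\frac12$. Here $\gamma_0\in(0,1]$ is an absolute constant. Put $\varepsilon=\frac18\max\{\min(\eta L,1),T^{-1/2}\}$ and
$$\mathcal L_\pm(\theta,\phi)=L\Big(\tfrac12\theta\phi+\tfrac\varepsilon2(\theta^2-\phi^2)\pm\varepsilon\psi(\theta,\phi)\Big).$$
Both games are convex-concave. Their operators have Lipschitz constant at most $L(\frac12+2\varepsilon)\le L$. In complex notation, $F_\pm(\omega)=L\big((\varepsilon-\frac i2)\omega\pm\varepsilon\gamma_0\big)$ for $|\omega|\le\frac12$. So each operator has a zero of norm at most $2\varepsilon\gamma_0\le\frac14$.

Outside the unit disc the two operators agree, and a gradient step multiplies $\omega$ by $z=1-\eta L(\varepsilon-\frac i2)$. If $\varepsilon\le\eta L/8$, then $|z|\ge1$. Otherwise $\varepsilon=1/(8\sqrt T)$, and minimizing $|z|$ over $\eta$ gives $|z|^2\ge(1+\frac1{16T})^{-1}$. In both cases $|\omega_t|\ge2e^{-1/32}>1$ for $t\le T$, so the two trajectories coincide.

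If $|\omega|\le\frac12$, then $\|F_+(\omega)-F_-(\omega)\|=2L\varepsilon\gamma_0$. If $|\omega|>\frac12$, then $\|F_+(\omega)+F_-(\omega)\|\ge L/2$. In either case $\max_\pm\|F_\pm(\omega)\|\ge L\varepsilon\gamma_0$, which is the claim with $\gamma=\gamma_0/24$. ∎
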